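# How Far Does Stochastic Gradient Descent Stray? Worst-Case Tails for Every Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex losses with a strongly convex mean, stochastic gradient descent (SGD) with a fixed step size approaches a neighborhood of the minimizer at a linear rate. Nguyen, Nguyen, Phan, Kalagnanam and Scheinberg bounded the mean squared radius of this neighborhood. Under their hypotheses we determine the whole worst-case tail of the error, up to absolute constants, for every distribution of the stochastic gradient at the minimizer. One explicit quadratic problem is least favorable at all times and all confidence levels. In particular, the worst-case $L^q$ radius is comparable to the $L^q$ norm of a random walk of explicit length, uniformly in $q\ge1$. Finite variance is not required, and the upper bounds hold for every step size below $2/L$.

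## 1 Introduction and Motivation

Our subject is SGD with step size $\eta$ and batch size $b$, applied to

$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E f(w;\xi)\}.\tag{1}$$

Empirical risk minimization is the case in which $\xi$ is uniform on a training set.

Nguyen et al. [1] proposed that the success of SGD is governed by the distribution of the minibatch gradient $g_*$ at the minimizer $w_*$. They introduced

$$p_\epsilon=\mathbb P(\|g_*\|^2\le\epsilon),\qquad M_\epsilon=\mathbb E\big[\|g_*\|^2\ \big|\ \|g_*\|^2>\epsilon\big].$$

Their Theorem 1 states that if the losses are convex and $L$-smooth, $F$ is $\mu$-strongly convex and $\eta<1/L$, then

$$\mathbb E\|w_t-w_*\|^2\le\big(1-\eta\mu(1-\eta L)\big)^t\|w_0-w_*\|^2+\frac{2\eta}{\mu(1-\eta L)}\big(p_\epsilon\epsilon+(1-p_\epsilon)M_\epsilon\big).\tag{2}$$

The last factor is at least $\mathbb E\|g_*\|^2$. Thus (2) belongs to the family of mean-square bounds based on the variance at the minimizer [2, 3, 4]. Such bounds now cover all step sizes below $2/L$ [5, 6], and have nearly optimal last-iterate analogues without strong convexity [7].

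Less is known about the distribution of the error. Higher moments are bounded in [8], with a step size restricted according to the order of the moment. Linear recursions are treated in [9], sub-Gaussian and sub-exponential gradients in [10], and Gaussian approximation at small step sizes in [11]. Two recent papers are closest to this one. Li, Lei, Wei and Wu [12] find exact tail asymptotics as $\eta\to0$, for regularly varying noise of index in $(1,2)$ and a locally quadratic objective. Galli, Parletta and Paudice [13] prove high-probability bounds at large step sizes. Their strongly convex result assumes $g_*=0$, and their convex result allows sub-Gaussian $g_*$.

A small example shows what the variance misses. Let $f(w;\xi)=\frac\mu2w^2+\xi w$ on the line, with $w_0=0$, $b=1$ and $\eta\mu\le1$. Compare two noise distributions:

- (i) $\xi=\pm\sigma$, with a fair sign.
- (ii) $\xi=\pm\sigma/\sqrt\delta$ with probability $\delta/2$ each, and $\xi=0$ otherwise.

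The mean squared errors agree at every iteration. Yet in case (ii), $\mathbb E|w_t|\le\sigma\sqrt\delta/\mu$ for all $t$, which vanishes with $\delta$. Case (ii) is the situation emphasized in [1], where most gradients at the solution are small, and no mean-square bound can distinguish it from case (i).

**Main observation.** *At confidence $1-e^{-\ell}$, the worst-case error of SGD consists of a decaying transient, a sum of about $\frac1{\eta\mu}+\frac{L\ell}{b\mu}$ independent copies of $\eta g_*$, and the remains of older outliers. An outlier is forgotten in a time logarithmic in its size.*

The contributions are as follows.

- We prove a tail bound with explicit constants for every law of $g_*$ and every $\eta<2/L$ (Theorem 1).
- We show that it is sharp for each law separately. For $\eta\le1/L$, up to absolute constants, one quadratic problem has the largest tail among all problems with that law (Theorem 2).
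- We deduce matching bounds for all moments $q\ge1$ (Corollary 1). We also obtain a squared radius $O(\epsilon)$ for which $M_\epsilon$ enters the failure probability only through its logarithm (Corollary 2).
- We extend the upper bound to objectives that are not strongly convex (Theorem 3) and to a nonconvex class (Corollary 3).

To our knowledge, no earlier result identifies the worst-case tail for an arbitrary noise law. We do not improve the numerical constants known at $q=2$ or in the asymptotic regime of [12].

Several ingredients are borrowed. The iteration of tail bounds goes back to Hoffmann-Jørgensen [14], and the exponential drift argument to Hajek [15]. The form of our comparison is modeled on Montgomery-Smith's inequalities for i.i.d. sums [16]. A smoothed norm is used as a Lyapunov function in [12]. From [13] come the moment approach to the transient, the role of long runs of inactive samples in lower bounds, and the absorption step in Theorem 3.

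Section 2 states the results, Section 3 works out examples, and Section 4 concludes. All proofs are in the Appendix.

## 2 Convergence Analyses of Stochastic Gradient Algorithms

We assume throughout that $\nabla f(w;\xi)$ is jointly measurable and has mean $\nabla F(w)$.

> **Algorithm 1 (SGD with fixed step size).** Fix $w_0$, $\eta>0$ and an integer $b\ge1$. For $k=0,1,\dots$, draw fresh independent samples $\xi_{k,1},\dots,\xi_{k,b}$ and set
> $$w_{k+1}=w_k-\frac\eta b\sum_{i=1}^b\nabla f(w_k;\xi_{k,i}).$$

Fix a time $t\ge1$ and a step size $0<\eta<2/L$. Write

$$D=\|w_0-w_*\|,\qquad\gamma=\eta\mu\Big(1-\frac{\eta L}2\Big),\qquad\nu=\frac{b\mu}L,\qquad K=\frac{2+\eta L}{2-\eta L}.$$

Always $\gamma\le1/2$. For $\eta\le1/L$ we have $\eta\mu/2\le\gamma\le\eta\mu$ and $K\le3$. For a random vector $X$, let $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

**Definition 1.** Let $z_k=-\frac\eta b\sum_{i=1}^b\nabla f(w_*;\xi_{k,i})$. These are independent copies of $z=-\eta g_*$. The *noise walk* and its running maximum are

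$$S_n=\sum_{k<n}z_k,\qquad S_n^*=\max_{j\le n}\|S_j\|.$$

The *memory length* and the *outlier term* are

$$N(\ell)=\min\Big\{t,\Big\lceil\frac1\gamma+\frac\ell\nu\Big\rceil\Big\},\qquad H(r)=\mathbb E\Big[\min\Big\{t,\frac{2+\log(\|z\|/r)}\gamma\Big\}\,\mathbf 1_{\{\|z\|>r\}}\Big].$$

The function $H$ is nonincreasing.

### 2.1 Convex objectives

We begin with the hypotheses of (2).

**Assumption 1.** Every $f(\cdot;\xi)$ is convex with an $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex with $\mu>0$ and minimizer $w_*$.

**Theorem 1.** *Under Assumption 1 there are nonnegative random variables $\Pi_t\le1$ and $Y_t$ such that*

$$\|w_t-w_*\|\le\Pi_tD+Y_t$$

*and the following hold.*

*(a) $\mathbb E\Pi_t^2\le(1-2\gamma)^t$, and $\mathbb E\Pi_t^q\le\exp\big(-\frac{qt}{1/\gamma+q/\nu}\big)$ for all $q>0$.*

*(b) If $\ell\ge2$ and $r>0$ satisfy $\mathbb P(S^*_{N(\ell)}>r)\le e^{-\ell}$, then for every $s\ge1$,*

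$$\mathbb P\big(Y_t>150\sqrt K\,s\,r\big)\le e^{-s\ell}+H(r).\tag{3}$$

To show that (3) is sharp, we attach a quadratic problem to each noise law.

**Definition 2.** Let $0<\mu_0\le L/4$, and let $B$ be a Bernoulli variable of mean $2\mu_0/L$, independent of $\xi$. The *reference problem* has losses

$$f^\circ(w;\xi,B)=\frac{LB}4\|w-w_*\|^2+\langle\nabla f(w_*;\xi),w-w_*\rangle.$$

Let $Z_t$ be the error vector of Algorithm 1 on this problem, with the same $\eta$ and $b$. The initial error is $Z_0=\pm(w_0-w_*)$, with an independent fair sign.

The reference problem satisfies Assumption 1 with parameters $L$ and $\mu_0$. It has the same dimension and the same law of $g_*$ as the original problem.

Put $\Lambda=8\max\{1,(2-\eta L)^{-2}\}$, so that $\Lambda=8$ whenever $\eta\le1/L$.

**Theorem 2.** *Let Assumption 1 hold. There is a constant $C$, depending only on $\Lambda$, such that*

$$\mathbb P\big(\|w_t-w_*\|>Cr\big)\le C\,\mathbb P\big(\|Z_t\|>r\big)\qquad\text{for all }t\ge1,\ r>0,\tag{4}$$

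*in each of the following cases:*

*(i) $w_0=w_*$ and $\mu_0=\mu\le L/4$;*

*(ii) $w_0$ is arbitrary and $\mu_0=\mu/(4\Lambda)$.*

In case (i) the reference problem belongs to the class being bounded. Let $\mathcal T(r)$ be the supremum of $\mathbb P(\|w_t-w_*\|>r)$ over all problems with the given $L$, $\mu$ and noise law, started at $w_*$. Then

$$\mathbb P(\|Z_t\|>r)\le\mathcal T(r)\le C\,\mathbb P(\|Z_t\|>r/C).$$

Case (ii) includes the transient, at the cost of a constant factor in $\mu$.

**Corollary 1.** *Under Assumption 1 there is an absolute constant $C_0$ such that, for all $q\ge1$,*

$$\|w_t-w_*\|_{L^q}\le\exp\Big(-\frac t{1/\gamma+q/\nu}\Big)D+C_0\sqrt K\,\|S_{N(q)}\|_{L^q}.\tag{5}$$

*Conversely, in case (i) of Theorem 2, $\|Z_t\|_{L^q}\ge\frac14e^{-4-\Lambda}\|S_{N(q)}\|_{L^q}$.*

For $q=2$ and $\eta\le1/L$, the square of the last term in (5) is $O(\eta\,\mathbb E\|g_*\|^2/\mu)$. Together with Theorem 1(a), this gives (2) up to an absolute factor, without the singularity at $\eta=1/L$.

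We next return to the quantities of [1]. If $p_\epsilon=1$, read $M_\epsilon=\epsilon$.

**Corollary 2.** *Let Assumption 1 hold, and let $\epsilon>0$, $\ell\ge2$ and $N=N(\ell)$. Suppose that $M_\epsilon<\infty$ and $N(1-p_\epsilon)\le e^{-\ell}/2$. Then, with probability at least $1-e^{-\ell}\big(2+\frac14\log(M_\epsilon/\epsilon)\big)$,*

$$\|w_t-w_*\|\le\Pi_tD+150\sqrt K\,\eta\Big(4\sqrt{N\ell\epsilon}+N\min\big\{\sqrt\epsilon,\ (1-p_\epsilon)\sqrt{M_\epsilon}\big\}\Big).$$

For fixed $\ell$ and $\eta\le1/L$, the squared radius is at most of order

$$\frac{\eta\epsilon}\mu+\frac{\min\{\epsilon,(1-p_\epsilon)^2M_\epsilon\}}{\mu^2}.$$

This is bounded in $M_\epsilon$, whereas (2) is linear in $M_\epsilon$.

Without strong convexity, the memory length is the whole run.

**Theorem 3.** *Let every $f(\cdot;\xi)$ be convex with an $L$-Lipschitz gradient, and let $w_*$ minimize $F$. If $\ell\ge2$ and $r>0$ satisfy $\mathbb P(S_t^*>r)\le e^{-\ell}$, then with probability at least $1-5e^{-\ell}$,*

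$$\frac1t\sum_{k<t}\big(F(w_k)-F(w_*)\big)\le\Big(\frac8{\eta(2-\eta L)}+\frac{2L\ell}b\Big)\frac{(D+36\sqrt K\,r)^2}t.\tag{6}$$

This is a high-probability form of [1, Theorem 2]. It dispenses with the sub-Gaussian hypothesis of [13, Theorem 5.1]. We do not claim a matching lower bound for (6).

### 2.2 Nonconvex objectives

The proofs only ever compare an iterate with $w_*$, so the following condition suffices.

**Assumption 2.** There are a stationary point $w_*$ of $F$ and a number $\mu\in[0,L]$ such that, with $h(w;\xi)=\nabla f(w;\xi)-\nabla f(w_*;\xi)$,

$$\|h(w;\xi)\|^2\le L\langle h(w;\xi),w-w_*\rangle,\qquad\langle\nabla F(w),w-w_*\rangle\ge\mu\|w-w_*\|^2$$

for all $w$ and $\xi$.

By cocoercivity, Assumption 1 implies Assumption 2, and the hypotheses of Theorem 3 imply it with $\mu=0$. A nonconvex example on the line is $f'(w;\xi)=\xi+w(2+\sin w)$ with $\mathbb E\xi=0$, $\mu=1$ and $L=3$. The condition is different from the trajectory assumption used for nonconvex problems in [1].

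**Corollary 3.** *Theorems 1 and 2 and Corollaries 1 and 2 hold under Assumption 2 with $\mu>0$. Under Assumption 2 with $\mu=0$, Theorem 3 holds with $F(w_k)-F(w_*)$ replaced by $\|\nabla F(w_k)\|^2/L$.*

## 3 Examples

In the first two examples, take $w_0=w_*$, $\eta\le1/L$, $\mu\le L/4$ and $t\ge1/\gamma+q/\nu$. Suprema are over all problems satisfying Assumption 1 with the given noise law, and $\asymp$ hides absolute constants.

### 3.1 Gaussian gradients

Let $\nabla f(w_*;\xi)\sim\mathcal N(0,\Sigma)$. Such a vector has squared $L^q$ norm of order $\operatorname{tr}\Sigma+q\|\Sigma\|$. Corollary 1 therefore gives

$$\sup\|w_t-w_*\|_{L^q}^2\asymp\frac\eta{\mu b}\Big(1+\frac{\eta Lq}b\Big)\big(\operatorname{tr}\Sigma+q\|\Sigma\|\big).$$

The moments have Gaussian size up to $q\approx b/(\eta L)$. For large $q$ the $L^q$ norm grows linearly in $q$. Hence no sub-Gaussian bound can hold uniformly in $t$, even for Gaussian noise.

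### 3.2 Infinite variance

Let $\nabla f(w_*;\xi)$ be symmetric $\alpha$-stable with $1<\alpha<2$. The right side of (2) is infinite. Corollary 1 with $q=1$ gives

$$\sup\mathbb E\|w_t-w_*\|\asymp(\eta/b)^{1-1/\alpha}\,\mu^{-1/\alpha}\,\mathbb E\|\nabla f(w_*;\xi)\|.$$

### 3.3 Step sizes near $2/L$

The factor $\sqrt K$ in (5) is necessary. Let $b=1$ and $\delta=2-\eta L\in(0,1]$. With $a$ uniform on $\{\pm e_1,\dots,\pm e_d\}$, take

$$f(w;a)=\tfrac L2\langle a,w\rangle_+^2+\sigma\langle a,w\rangle,\qquad\sigma>0.$$

Then $w_*=0$ and $\mu=L/(2d)$. One step sends $x=\langle a,w\rangle$ to $-(1-\delta)x-\eta\sigma$ if $x>0$, and to $x-\eta\sigma$ otherwise. Each coordinate therefore satisfies

$$\mathbb E|w_{k+1}^{(i)}|=\Big(1-\frac\delta{2d}\Big)\mathbb E|w_k^{(i)}|+\frac{\eta\sigma}d.$$

It follows that $\liminf_t\|w_t\|_{L^2}\ge2\eta\sigma\sqrt d/\delta$. On the other hand $N(2)\le9d/\delta$, so $\|S_{N(2)}\|_{L^2}\le3\eta\sigma\sqrt{d/\delta}$. The ratio is at least $\sqrt K/3$.

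## 4 Conclusions

In the setting of [1, Theorem 1], the law of the gradient at the minimizer determines the worst-case tail and all worst-case moments of SGD up to absolute constants. Nonlinearity of the losses, and dependence between their curvature and the noise, cost only constant factors. The best constants remain open. So does the sharp dependence on $2-\eta L$ for an individual noise law.

# Appendix

## Useful Lemmas

We work under Assumption 2. Let $\mathcal F_k$ be generated by the samples drawn before step $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Put $R_k=\|w_k-w_*\|$ and $\beta=\eta L(1-\eta L/2)\le1/2$, so that $\gamma=\beta\mu/L$.

Besides the maximal inequalities of Kolmogorov and Ville, we use four standard facts.

- **(T1)** The partial sums $T_j$ of independent symmetric random vectors satisfy Lévy's inequality $\mathbb P(\max_{j\le n}\|T_j\|>x)\le2\mathbb P(\|T_n\|>x)$; see [17].
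- **(T2)** For i.i.d. $X_i\ge0$, we have $\mathbb P(\sup_j\frac1j\sum_{i=1}^jX_i>x)\le\mathbb EX_1/x$. This is Doob's inequality for the reverse martingale of averages.
- **(T3)** If the union of independent events has probability $\delta\le1/2$, then their probabilities sum to at most $-\log(1-\delta)\le2\delta$.
- **(T4)** A Hilbert space martingale with $T_0=0$ and increments of norm at most $c$ satisfies $\mathbb P(\max_{j\le n}\|T_j\|>x)\le2e^{-x^2/(2nc^2)}$; see [18].

**Lemma 1.** *There are $\mathcal F_k$-measurable unit vectors $u_k$, and $\mathcal F_{k+1}$-measurable vectors $v_k$ and numbers $\theta_k\in[0,\beta]$, such that*

$$w_{k+1}-w_*=R_kv_k+z_k,\qquad\|v_k\|^2\le1-2\theta_k,\tag{7}$$

*and, for all $x\ge0$ and $y\in\mathbb R^d$,*

$$\|xv_k+y\|^2\le(1-\theta_k)x^2+2x\langle u_k,y\rangle+K\|y\|^2.\tag{8}$$

*Moreover, $\gamma_k=\mathbb E_k\theta_k$ satisfies $\gamma_k\ge\gamma$ and $\gamma_kR_k^2=\frac\beta L\langle\nabla F(w_k),w_k-w_*\rangle$. For every $\mathcal F_k$-measurable $s\ge0$,*

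$$\mathbb E_ke^{-s\theta_k}\le\exp\Big(-\frac{s\gamma_k}{1+s\beta/b}\Big).\tag{9}$$

*If $\mu>0$, the right side of (9) is at most $\exp\big(-s/(1/\gamma+s/\nu)\big)$.*

*Proof.* If $R_k>0$, set $u_k=(w_k-w_*)/R_k$ and $h_i=h(w_k;\xi_{k,i})/R_k$. If $R_k=0$, let $u_k$ be a fixed unit vector and set $h_i=Lu_k$.

Let $a_i=\langle h_i,u_k\rangle/L$. Assumption 2 gives $L^2a_i^2\le\|h_i\|^2\le L^2a_i$, so $a_i\in[0,1]$. Given $\mathcal F_k$, the $a_i$ are i.i.d. with mean at least $\mu/L$. The batch averages satisfy $\|\bar h\|^2\le L^2\bar a$ by convexity.

Define $v_k=u_k-\eta\bar h$ and $\theta_k=\beta\bar a$. Then $\|v_k\|^2\le1-2\eta L\bar a+\eta^2L^2\bar a=1-2\theta_k$. This gives (7), and the claims about $\gamma_k$ follow from the definition of $a_i$.

For (8), expand the square and use

$$-2x\eta\langle\bar h,y\rangle\le\beta\bar a\,x^2+\frac{\eta^2L^2}\beta\|y\|^2,\qquad1+\frac{\eta^2L^2}\beta=K.$$

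Finally, for $a\in[0,1]$ and $\lambda\ge0$,

$$e^{-\lambda a}\le1-a(1-e^{-\lambda})\le1-\frac{a\lambda}{1+\lambda}.$$

Take $\lambda=s\beta/b$ and multiply the $b$ conditional expectations to obtain (9). The last claim follows from $\beta/b=\gamma/\nu$. ∎

The next two lemmas turn a single tail estimate for the noise walk into exponential moments of one truncated increment.

**Lemma 2.** *Let $x,\tau,\lambda>0$, and let $X_1,\dots,X_N$ be i.i.d. real variables with $X_i\le\tau$. Put $M=\max_{0\le j\le N}\sum_{i\le j}X_i$. If $\mathbb P(M>x)\le e^{-\lambda}$, then*

$$\Big(\mathbb E\exp\frac{\lambda X_1}{2(x+\tau)}\Big)^N\le2e^{\lambda/2}.$$

*Proof.* When the partial sums first exceed a level $y\ge0$, they are at most $y+\tau$. Restarting at that time gives $\mathbb P(M>y+\tau+x)\le e^{-\lambda}\mathbb P(M>y)$. Hence $\mathbb P(M>j(x+\tau))\le e^{-j\lambda}$ for all integers $j\ge0$.

So $M/(x+\tau)$ is stochastically dominated by $1+\mathcal E/\lambda$, where $\mathcal E$ is a standard exponential variable. The claim follows from $\sum_{i\le N}X_i\le M$ and $\mathbb Ee^{\mathcal E/2}=2$. ∎

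**Lemma 3.** *Let $S_n=\sum_{k<n}z_k$ be any random walk in $\mathbb R^d$ with i.i.d. increments distributed as $z$. Suppose that $\ell\ge2$, $r>0$ and $\mathbb P(S_N^*>r)\le e^{-\ell}$. Put $z'=z\mathbf 1_{\{\|z\|\le2r\}}$. Then, whenever $\|u\|\le1$,*

$$\mathbb E\exp\frac{\ell\langle u,z'\rangle}{6r}\le e^{\ell/N},\qquad\mathbb E\exp\frac{\ell\|z'\|^2}{144r^2}\le e^{\ell/N}.\tag{10}$$

*Proof.* On $G=\{S_N^*\le r\}$ we have $z_k'=z_k$ for all $k<N$. Apply Lemma 2 to the variables $\langle u,z_k'\rangle$ with $(x,\tau,\lambda)=(r,2r,\ell)$. Since $2e^{\ell/2}\le e^\ell$, this gives the first bound.

The vectors $\phi_k=-S_k\mathbf 1_{\{\|S_k\|\le r\}}/r$ are predictable and have norm at most one. Apply the first bound conditionally at each step. Markov's inequality then gives

$$\mathbb P\Big(\sum_{k<N}\langle\phi_k,z_k'\rangle>12r\Big)\le e^{-\ell}.$$

On $G$,

$$\sum_{k<N}\|z_k'\|^2=\|S_N\|^2-2\sum_{k<N}\langle S_k,z_k\rangle\le r^2+2r\sum_{k<N}\langle\phi_k,z_k'\rangle.$$

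Thus $\mathbb P(\sum_{k<N}\|z_k'\|^2>25r^2)\le2e^{-\ell}\le e^{-\ell/2}$. Lemma 2 with $(x,\tau,\lambda)=(25r^2,4r^2,\ell/2)$ gives the second bound, even with $116$ in place of $144$. ∎

**Lemma 4.** *Let $n\ge0$ be an integer, $\tau>0$ and $0<\gamma\le1$. Let $X_0,\dots,X_{t-1}$ each have the law of $X\ge0$. Let $G_j\ge0$ satisfy $\mathbb E[G_j\mid X_j]\le e^{-\gamma(j-n)_+}$. Then*

$$\mathbb P\Big(\sum_{j<t}G_jX_j\mathbf 1_{\{X_j>\tau\}}>\tau\Big)\le\mathbb E\Big[\min\Big\{t,\ n+\frac{2+\log(X/\tau)}\gamma\Big\}\mathbf 1_{\{X>\tau\}}\Big].$$

*Proof.* For nonnegative numbers, $\mathbf 1_{\{\sum x_j>1\}}\le\sum\min\{1,x_j\}$. By the conditional Jensen inequality, the probability is at most

$$\mathbb E\Big[\mathbf 1_{\{X>\tau\}}\sum_{j<t}\min\big\{1,\ e^{-\gamma(j-n)_+}X/\tau\big\}\Big].$$

The inner sum is at most $t$. Comparison with an integral shows that it is also at most $n+1+(1+\log(X/\tau))/\gamma$. ∎

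We now turn to the reference problem, with $\mu_0=\mu\le L/4$. Let $\bar B_1,\bar B_2,\dots$ be independent averages of $b$ independent copies of $B$, independent of the $z_k$. Its recursion is linear, and reversing time gives

$$Z_t\overset{d}{=}A_tZ_0+U_t,\qquad U_t=\sum_{k<t}A_kz_k,\qquad A_k=\prod_{j=1}^k\Big(1-\frac{\eta L}2\bar B_j\Big).\tag{11}$$

For $n\ge0$, let $\mathbb P^{(n)}$ denote probability conditional on $\bar B_1=\dots=\bar B_n=0$. This event has probability

$$(1-2\mu/L)^{bn}\ge e^{-4\nu n}.\tag{12}$$

Since $\frac{\eta L}2\mathbb E\bar B_j=\eta\mu\ge\gamma$, we have $\mathbb E^{(n)}A_k\le e^{-\gamma(k-n)_+}$.

Also, $-\log(1-\frac{\eta L}2\bar B_j)$ has mean at most $\eta\mu/(1-\eta L/2)\le\Lambda\gamma/2$. By (T2), the event

$$\mathcal A_n=\big\{A_k\ge\underline a_k\text{ for all }k\big\},\qquad\underline a_k=e^{-\Lambda\gamma(k-n)_+},\tag{13}$$

satisfies $\mathbb P^{(n)}(\mathcal A_n)\ge1/2$. Put $N_n=\min\{t,n+\lceil1/\gamma\rceil\}$, and note that $\underline a_k\ge e^{-\Lambda}$ for $k<N_n$.

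**Lemma 5.** *There is $C_1$, depending only on $\Lambda$, with the following property. If $r>0$ and $\mathbb P^{(n)}(\|U_t\|>r)\le\delta\le1/(500\Lambda)$, then*

$$\mathbb P(S^*_{N_n}>C_1r)\le16\delta,\qquad H(C_1r)\le32\Lambda\delta.$$

*Proof.* Write $N=N_n$ and $\tau=8e^\Lambda r$.

*Step 1: symmetrization.* The weights are independent of the $z_k$, and $\mathbb P^{(n)}(\mathcal A_n)\ge1/2$. So there is a deterministic nonincreasing sequence $a_k\ge\underline a_k$ with $\mathbb P(\|\sum_{k<t}a_kz_k\|>r)\le2\delta$.

Let $(\hat z_k)$ be an independent copy of $(z_k)$. Put $\tilde z_k=z_k-\hat z_k$ and $T_j=\sum_{k<j}a_k\tilde z_k$. By (T1), $\max_{j\le t}\|T_j\|\le2r$ with probability at least $1-8\delta$.

On that event, $\|\tilde z_k\|\le4r/\underline a_k$ for all $k<t$. Summation by parts also gives, for $1\le j\le N$,

$$\Big\|\sum_{k<j}\tilde z_k\Big\|=\Big\|\frac{T_j}{a_{j-1}}-\sum_{k=1}^{j-1}\Big(\frac1{a_k}-\frac1{a_{k-1}}\Big)T_k\Big\|\le\frac{4r}{a_{j-1}}\le\tau.$$

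Let $\tilde S$ denote the symmetrized walk. Using (T3) for the second inequality, we obtain

$$\mathbb P(\tilde S_N^*>\tau)\le8\delta,\qquad\sum_{k<t}\mathbb P\big(\|\tilde z_0\|>4r/\underline a_k\big)\le16\delta.\tag{14}$$

*Step 2: large increments.* Since $\mathbb P(\|\tilde z_0\|\le4r)\ge1/2$, some deterministic vector $c$ satisfies $\mathbb P(\|z-c\|\le4r)\ge1/2$. For $y=z-c$, independence gives $\mathbb P(\|y\|>x+4r)\le2\mathbb P(\|\tilde z_0\|>x)$. Therefore

$$\sum_{k<t}\mathbb P\big(\|y\|>8r/\underline a_k\big)\le32\delta.$$

When $\|y\|>\tau$, the inequality $\|y\|>8r/\underline a_k$ holds for every $k<n+\gamma^{-1}(1+\Lambda^{-1}\log(\|y\|/\tau))$. Counting these indices yields

$$\mathbb E\Big[\min\Big\{t,\ n+\frac{2+\log(\|y\|/\tau)}\gamma\Big\}\mathbf 1_{\{\|y\|>\tau\}}\Big]\le32\Lambda\delta.\tag{15}$$

In particular, $N\,\mathbb P(\|y\|>\tau)\le32\Lambda\delta<1/15$.

*Step 3: the truncated variance.* With $y_k=z_k-c$, decompose

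$$z_k=m+\chi_k+y_k\mathbf 1_{\{\|y_k\|>\tau\}},\qquad m=c+\mathbb E\big[y\mathbf 1_{\{\|y\|\le\tau\}}\big].$$

The $\chi_k$ are i.i.d. and centered. Let $\sigma^2=\mathbb E\|\chi_0\|^2$, and define $\hat\chi_k$ from $\hat z_k$ in the same way.

The increments $\chi_k-\hat\chi_k$ have norm at most $2\tau$. They equal $\tilde z_k$ for all $k<N$, except with probability at most $64\Lambda\delta$. By (14), their walk leaves the ball of radius $\tau$ within $N$ steps with probability at most $65\Lambda\delta\le e^{-2}$.

Apply Lemma 3 to this walk, with $\ell=2$ and radius $\tau$. The second bound in (10) and Jensen's inequality give $N\sigma^2\le72\tau^2$.

*Step 4: the truncated mean.* Let $\Gamma=\sum_{k<t}A_k$. Under $\mathbb P^{(n)}$:

- $\|U_t\|\le r$, except with probability at most $\delta$.
- $\Gamma\ge e^{-\Lambda}N$, except with probability at most $1/2$, by (13).
- $\|\sum_{k<t}A_k\chi_k\|\le4\sigma\sqrt\Gamma$, except with probability at most $1/16$. This is Chebyshev's inequality given the weights, with $A_k^2\le A_k$.
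- $\sum_{k<t}A_k\|y_k\|\mathbf 1_{\{\|y_k\|>\tau\}}\le\tau$, except with probability at most $1/15$, by Lemma 4 and (15).

All four statements hold together with positive probability. They imply $\|m\|\Gamma\le2\tau+4\sigma\sqrt\Gamma$, and hence the deterministic bound

$$N\|m\|\le2e^\Lambda\tau+4e^{\Lambda/2}\sigma\sqrt N\le38e^\Lambda\tau.$$

*Step 5: removing the symmetrization.* By Kolmogorov's inequality, the first $N$ partial sums of the $\chi_k$ have norm at most $18\tau$ with probability at least $3/4$. With Step 2, this gives $\mathbb P(S_N^*\le N\|m\|+18\tau)\ge1/2$. Applying this to the independent copy, we obtain

$$\mathbb P\big(S_N^*>N\|m\|+19\tau\big)\le2\,\mathbb P(\tilde S_N^*>\tau)\le16\delta.$$

Finally, let $r'=\|c\|+\tau\le\|m\|+2\tau$. If $\|z\|>r'$, then $\|y\|>\tau$ and $\|z\|/r'\le\|y\|/\tau$. So (15) gives $H(r')\le32\Lambda\delta$. The lemma holds with $C_1=8e^\Lambda(38e^\Lambda+19)$. ∎

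## Proof of Theorem 1

With the vectors of Lemma 1, define

$$\Pi_k=\prod_{j<k}\|v_j\|,\qquad Y_0=0,\qquad Y_{k+1}=\|Y_kv_k+z_k\|.$$

By (7), $|R_{k+1}-Y_{k+1}|\le\|v_k\|\,|R_k-Y_k|$. Hence $R_k\le\Pi_kD+Y_k$ for every $k$. These variables do not depend on the value of $\mu$ used in Assumption 2.

We have $\mathbb E_k\|v_k\|^2\le1-2\gamma$ and $\|v_k\|\le1-\theta_k\le e^{-\theta_k}$. Part (a) follows by successive conditioning and (9).

For part (b), write $N=N(\ell)$ and $z_k'=z_k\mathbf 1_{\{\|z_k\|\le2r\}}$.

*Step 1: outliers.* Define $Y_0'=0$ and $Y_{k+1}'=\|Y_k'v_k+z_k'\|$, with the same vectors $v_k$. The triangle inequality and induction give

$$|Y_t-Y_t'|\le\sum_{k<t}\Big(\prod_{j=k+1}^{t-1}\|v_j\|\Big)\|z_k\|\mathbf 1_{\{\|z_k\|>2r\}}.$$

Given $\mathcal F_{k+1}$, the product has mean at most $e^{-\gamma(t-1-k)}$. Lemma 4, with $n=0$ and reversed indices, yields

$$\mathbb P(|Y_t-Y_t'|>2r)\le H(2r)\le H(r).\tag{16}$$

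*Step 2: a smoothed radius.* Put $c=12\sqrt K\,r$, $V_k=\sqrt{1+(Y_k'/c)^2}$ and $W_k=V_k-1\ge0$. We have

$$V_{k+1}\le V_k+\frac{V_{k+1}^2-V_k^2}{2V_k},\qquad\frac{(Y_k'/c)^2}{V_k}=V_k-\frac1{V_k}\ge W_k.$$

Combining these with (8) and $V_k\ge1$ gives

$$W_{k+1}\le\Big(1-\frac{\theta_k}2\Big)W_k+\zeta_k,\qquad\zeta_k=\frac12\Big(\frac{\langle u_k',z_k'\rangle}{6r}+\frac{\|z_k'\|^2}{144r^2}\Big).\tag{17}$$

Here $u_k'=Y_k'u_k/(cV_k\sqrt K)$ is $\mathcal F_k$-measurable and has norm at most one. Since $z_k'$ is independent of $\mathcal F_k$, Lemma 3 and the Cauchy–Schwarz inequality give

$$\mathbb E_ke^{\ell\zeta_k}\le e^{\ell/N}.\tag{18}$$

*Step 3: the case $N=t$.* By (17), $W_k\le\sum_{j<k}\zeta_j$. By (18), $\exp(\ell\sum_{j<k}\zeta_j-\ell k/t)$ is a supermartingale. Ville's inequality gives

$$\mathbb P\Big(\max_{k\le t}W_k>1+s\Big)\le e^{-s\ell}.\tag{19}$$

Steps 2 and 3 do not require $\mu>0$.

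*Step 4: the case $N<t$.* Now $N\ge1/\gamma+\ell/\nu$, so Lemma 1 gives $\mathbb E_ke^{-\ell\theta_k}\le e^{-\ell/N}$. Let $\omega=\ell/(4N)$. On $\{W_k\ge4\}$, (17) and Hölder's inequality yield

$$\mathbb E_ke^{\ell(W_{k+1}-W_k)/4}\le\mathbb E_ke^{-\ell\theta_k/2+\ell\zeta_k/4}\le\big(\mathbb E_ke^{-\ell\theta_k}\big)^{1/2}\big(\mathbb E_ke^{\ell\zeta_k}\big)^{1/4}\le e^{-\omega}.$$

No independence between $\theta_k$ and $\zeta_k$ is needed. On $\{W_k<4\}$, the left side is at most $e^\omega$, and $e^{\ell W_k/4}\le e^\ell$. Therefore

$$\mathbb Ee^{\ell W_{k+1}/4}\le e^{-\omega}\,\mathbb Ee^{\ell W_k/4}+(e^\omega-e^{-\omega})e^\ell.$$

Since $W_0=0$, induction gives $\mathbb Ee^{\ell W_k/4}\le(1+e^\omega)e^\ell\le e^{7\ell/4}$.

*Conclusion.* In both cases $\mathbb P(W_t>11s)\le e^{-s\ell}$ for $s\ge1$, by (19) or by Markov's inequality. Off this event, $Y_t'\le c(1+W_t)\le144\sqrt K\,sr$. Combining this with (16) proves (3). ∎

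## Proof of Theorem 2

Assumption 2 remains true with $\mu_0$ in place of $\mu$. In the first part of this proof, $\gamma$, $\nu$, $N(\cdot)$ and $H$ are computed from $\mu_0$. We claim that

$$\mathbb P(Y_t>C_2r)\le C_2\,\mathbb P(\|U_t\|>r),\tag{20}$$

where $C_2$ depends only on $\Lambda$.

Let $\alpha_0=(500\Lambda)^{-2}$. If $\mathbb P(\|U_t\|>r)\ge\alpha_0$, then (20) holds for any $C_2\ge1/\alpha_0$. Otherwise, take any $\alpha$ with $\mathbb P(\|U_t\|>r)<\alpha\le\alpha_0$, and set

$$\ell=\tfrac14\log(1/\alpha)\ge4,\qquad n=\lfloor\ell/(2\nu)\rfloor.$$

Lemma 5 for the unconditioned measure $\mathbb P^{(0)}$ gives $H(C_1r)\le32\Lambda\alpha$.

By (12), $\mathbb P^{(n)}(\|U_t\|>r)\le\alpha e^{2\ell}=e^{-2\ell}\le1/(500\Lambda)$. A second application of Lemma 5 gives $\mathbb P(S_{N_n}^*>C_1r)\le16e^{-2\ell}$.

Since $\ell/\nu\le2n+2$ and $1/\gamma\ge2$, we have $N(\ell)\le2N_n$. Splitting the walk into two blocks gives

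$$\mathbb P\big(S_{N(\ell)}^*>2C_1r\big)\le32e^{-2\ell}\le e^{-\ell}.$$

Theorem 1(b) with $s=4$ now yields

$$\mathbb P\big(Y_t>1200\sqrt K\,C_1r\big)\le(1+32\Lambda)\alpha.$$

Let $\alpha$ decrease to $\mathbb P(\|U_t\|>r)$. As $K\le\Lambda$, this proves (20). Case (i) follows, because there $D=0$ and $Z_t$ has the law of $U_t$.

For case (ii), let $\gamma$ and $\nu$ again be computed from $\mu$. Theorem 1(a) with $q=\nu/\gamma$ and Markov's inequality give

$$\mathbb P\big(\Pi_t>e^{-\gamma t/4}\big)\le e^{-\nu t/4}.$$

For $\mu_0=\mu/(4\Lambda)$, (12) and (13) give

$$\mathbb P(A_t=1)\ge e^{-\nu t/4},\qquad\mathbb P\big(A_t\ge e^{-\gamma t/4}\big)\ge\tfrac12.$$

Consider separately $x<e^{-\gamma t/4}$, $e^{-\gamma t/4}\le x<1$ and $x\ge1$. In each range, $\mathbb P(\Pi_t>x)\le2\mathbb P(A_t>x)$.

Any two vectors satisfy $\max_\pm\|y\pm x\|\ge\max\{\|x\|,\|y\|\}$. By (11) and the fair sign in $Z_0$, both $\mathbb P(A_tD>r)$ and $\mathbb P(\|U_t\|>r)$ are at most $2\mathbb P(\|Z_t\|>r)$. Hence

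$$\mathbb P\big(R_t>(1+C_2)r\big)\le\mathbb P(\Pi_tD>r)+\mathbb P(Y_t>C_2r)\le(4+2C_2)\,\mathbb P(\|Z_t\|>r).\qquad∎$$

## Proof of Theorem 3

Use the notation of the proof of Theorem 1, with $N=t$. Put $\rho=D+36\sqrt K\,r$ and $\hat R_k=\min\{R_k,\rho\}$. Each of the following five statements fails with probability at most $e^{-\ell}$:

$$S_t^*\le r,\qquad\max_{k\le t}W_k\le2,\qquad\sum_{k<t}\hat R_k\langle u_k,z_k'\rangle\le12\rho r,\qquad\sum_{k<t}\|z_k'\|^2\le288r^2,$$

$$\sum_{k<t}\gamma_k\hat R_k^2\le2\sum_{k<t}\theta_k\hat R_k^2+\frac{2\ell\beta\rho^2}b.$$

The first is the hypothesis, and the second is (19). The third and fourth follow from (10) by successive conditioning and Markov's inequality.

For the fifth, apply (9) with $s_k=b\hat R_k^2/(\beta\rho^2)\le b/\beta$. It gives $\mathbb E\exp\sum_{k<t}s_k(\gamma_k/2-\theta_k)\le1$, and Markov's inequality applies again.

Suppose all five hold. Then $z_k=z_k'$ for $k<t$. Hence $Y_k=Y_k'\le36\sqrt K\,r$ and $R_k=\hat R_k$ for $k\le t$. Summing (8) with $x=R_k$ and $y=z_k$ gives

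$$\sum_{k<t}\theta_kR_k^2\le D^2+24\rho r+288Kr^2\le2\rho^2.$$

By Lemma 1 and the fifth statement,

$$\sum_{k<t}\langle\nabla F(w_k),w_k-w_*\rangle=\frac L\beta\sum_{k<t}\gamma_kR_k^2\le\Big(\frac8{\eta(2-\eta L)}+\frac{2L\ell}b\Big)\rho^2.\tag{21}$$

Convexity of $F$ gives (6). ∎

## Proof of Corollary 1

*Upper bound.* Let $N=N(q)$ and $m=\|S_N^*\|_{L^q}$. Since $\mathbb Ez=0$, Jensen's inequality and (T1) give

$$m\le\|\tilde S_N^*\|_{L^q}\le2\|\tilde S_N\|_{L^q}\le4\|S_N\|_{L^q}.$$

We may assume $0<m<\infty$. For $j\ge1$, put $r_j=e^{4j}m$. We have $N(2jq)\le2jN$ and $\|S_{2jN}^*\|_{L^q}\le2jm\le e^{2j}m$. Markov's inequality therefore gives $\mathbb P(S^*_{N(2jq)}>r_j)\le e^{-2jq}$.

Let $X=Y_t/(450\sqrt K)$. Theorem 1(b), with $\ell=2jq$ and $s=3$, yields $\mathbb P(X>r_j)\le e^{-6jq}+H(r_j)$. Thus

$$\mathbb EX^q\le r_1^q+\sum_{j\ge1}r_{j+1}^q\,\mathbb P(X>r_j)\le e^{4q}\Big(2m^q+\sum_{j\ge1}r_j^qH(r_j)\Big).$$

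Because $\min\{t,1/\gamma\}\le N$, we have

$$H(r)\le N\,\mathbb E\big[(2+\log(\|z\|/r))\mathbf 1_{\{\|z\|>r\}}\big].\tag{22}$$

The inequality $2+\log y\le2\sqrt y$ gives, for every $x>0$,

$$\sum_{j:\,r_j<x}r_j^q\big(2+\log(x/r_j)\big)\le2x^q\sum_{j:\,r_j<x}\sqrt{r_j/x}\le3x^q.$$

For $x\ge r_1$, we have $\mathbb P(\max_{k<N}\|z_k\|>x)\le\mathbb P(2S_N^*>x)\le1/2$. By (T3), $N\,\mathbb P(\|z\|>x)\le2\mathbb P(2S_N^*>x)$. Integrating these tails gives

$$\sum_{j\ge1}r_j^qH(r_j)\le3N\,\mathbb E\big[\|z\|^q\mathbf 1_{\{\|z\|>r_1\}}\big]\le6(2m)^q.$$

Hence $\|X\|_{L^q}\le16e^4m$. Minkowski's inequality and Theorem 1(a) prove (5).

*Lower bound.* Take $n=\lfloor q/\nu\rfloor$. By (12) and (13), with probability at least $\frac12e^{-4q}$ we have $A_k\ge e^{-\Lambda}$ for all $k<N_n$.

The $z_k$ are i.i.d., centered and independent of the weights, so

$$\mathbb E\big[U_t\ \big|\ (A_k)_k,\ S_{N_n}\big]=\Big(\frac1{N_n}\sum_{k<N_n}A_k\Big)S_{N_n}.$$

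Jensen's inequality gives $\|U_t\|_{L^q}\ge\frac12e^{-4-\Lambda}\|S_{N_n}\|_{L^q}$. Finally $N(q)\le2N_n$, so $\|S_{N(q)}\|_{L^q}\le\|S_{2N_n}\|_{L^q}\le2\|S_{N_n}\|_{L^q}$. ∎

## Proof of Corollary 2

Let $g'=g_*\mathbf 1_{\{\|g_*\|^2\le\epsilon\}}$. Since $\mathbb Eg'=-\mathbb E(g_*-g')$,

$$\|\mathbb Eg'\|\le m_\epsilon:=\min\big\{\sqrt\epsilon,\ (1-p_\epsilon)\sqrt{M_\epsilon}\big\}.$$

Among $N$ independent copies of $g_*$, the truncation changes at least one with probability at most $e^{-\ell}/2$. The centered truncated copies have norm at most $2\sqrt\epsilon$. By (T4), one of their partial sums exceeds $4\sqrt{N\ell\epsilon}$ in norm with probability at most $2e^{-2\ell}\le e^{-\ell}/2$.

So $r=\eta(4\sqrt{N\ell\epsilon}+Nm_\epsilon)$ satisfies the hypothesis of Theorem 1(b). Inequality (22) also holds for this $N$. Together with Jensen's inequality it gives

$$H(r)\le H(\eta\sqrt\epsilon)\le N(1-p_\epsilon)\Big(2+\frac12\log\frac{M_\epsilon}\epsilon\Big)\le e^{-\ell}\Big(1+\frac14\log\frac{M_\epsilon}\epsilon\Big).$$

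Now apply (3) with $s=1$. ∎

## Proof of Corollary 3

The preceding proofs use only Assumption 2, except in passing from (21) to (6). For that step, use instead

$$\|\nabla F(w)\|^2\le\mathbb E\|h(w;\xi)\|^2\le L\langle\nabla F(w),w-w_*\rangle.\qquad∎$$
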